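\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\sL}{{\cal L}}
\newcommand{\sM}{{\cal M}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wh}{\bar{w}}
\newcommand{\one}{\mathbf{1}}

\title{Investing without Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fund manager trades a driftless Brownian asset, and is paid a function of the
lowest, final and highest levels of the fund. If he can trade continuously, his
problem is one of optimal stopping. We ask what he loses if he can change his
position only on $N$ fixed dates. We suppose that positions are unrestricted in
size, and that the fund is wound up if it leaves a bounded interval. The worst
loss over $1$-Lipschitz payoffs then has exact order $N^{-2}$. If the payoff must
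also be non-decreasing in the maximum and non-increasing in the minimum, as the
fees of D\"umbgen and Rogers are, the worst loss has exact order
$1/(N^2\log N)$.
\end{abstract}

\section{Introduction.}

D\"umbgen and Rogers \cite{dr14} study a hedge fund whose investors arrive and
depart as its level $w$ moves, so that the manager's reward at the end of the
year has the form $F(\wl_1,w_1,\wh_1)$, where $\wl$ and $\wh$ are the running
minimum and maximum. The level is a continuous martingale whose volatility the
manager chooses, and they show that his problem has the same value as an optimal
stopping problem for Brownian motion. The resulting strategy is demanding. The
position is rescaled continuously, and has to be closed at the very moment when
the fund touches a barrier which moves with $\wl$ and $\wh$.

Suppose instead that the manager may deal only on $N$ fixed dates. He has no
stop order: if the barrier is crossed between two dates, he must watch it go by.
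How much does this cost him? The proof of the equivalence in \cite{dr14} passes
through just such strategies, but gives no rate. Their random walk approximation
has error $O(h)$ for a Lipschitz payoff and takes about $h^{-2}$ steps, which
might suggest a loss of order $N^{-1/2}$.

We shall show that, for a fund confined to a bounded interval and with no limit on
the position, the worst loss over $1$-Lipschitz payoffs is of exact order
$N^{-2}$. The fees of \cite{dr14} have the further property that they increase
with $\wh$ and decrease with $\wl$. It turns out that this monotonicity is worth
exactly one logarithm: the worst loss over such payoffs is of order
$1/(N^2\log N)$. Nothing is assumed about the shape of the stopping region.

Piecewise constant controls were studied by Krylov \cite{k99} and by Jakobsen,
Picarelli and Reisinger \cite{jpr19}, who obtain errors $O(N^{-1/6})$ and
$O(N^{-1/4})$ respectively for general diffusions with bounded coefficients.
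Dupuis and Wang \cite{dw05} find the cost of stopping only at equally spaced
times in a one-dimensional problem. Our manager can in effect choose the
spacing, by choosing his position. This makes his problem one of multistage
sampling, as in Bartroff \cite{b06}, where a Brownian motion with drift is to be
caught just beyond a fixed level. The closest work in method is the analysis by
Binder and Braverman \cite{bb12} of Muller's walk on spheres \cite{m56}. From
there we take the idea of shortening the steps near the target, and the insight
that a scattering of very small targets can force polynomially many steps. In our
problem the target is determined by the payoff, two of the three coordinates
move only at record times, and a Gaussian step can always overshoot. To reach
the exact orders we have to tolerate some overshoots and show that they are
cheap.

Section \ref{S2} states the results and constructs a strategy which achieves the
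upper bounds. In Section \ref{S3} we build payoffs for which no strategy does
better. Section \ref{S4} concludes, and the proofs of the lemmas are in the
Appendix.

\section{From stopping to dealing dates.}\label{S2}

\subsection{The loss from dealing $N$ times.}

The level evolves as $dw_t=\theta_t\,dW_t$. As in the numerical scheme of
\cite{dr14}, it is stopped when it leaves a bounded interval, which we take to be
$(0,1)$. We fix $w_0\in(0,1)$. Throughout, $c$ and $C$ are positive constants
which depend only on $w_0$ and may change from line to line. The state space is
\[
 E=\{(i,x,s): 0\le i\le x\le s\le 1,\ i\le w_0\le s\},
\]
with the maximum norm, and the initial state is $z_0=(w_0,w_0,w_0)$. Given
$z=(i,x,s)\in E$, let $B$ be a Brownian motion started at $x$, and put
\[
 I_t=i\wedge\min_{[0,t]}B,\qquad S_t=s\vee\max_{[0,t]}B .
\]
Let $X$ be the process $(I,B,S)$ absorbed when $B$ reaches $0$ or $1$; the motion
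$B$ itself is never absorbed. For continuous $F:E\to\mathbb R$, the value with
continuous trading is, by \cite{dr14},
\[
 V(z)=\sup_T \mathbb E_zF(X_T),
\]
the supremum being over stopping times.

Now require $\theta$ to be constant on each of $N$ fixed periods, and to be
chosen at the start of the period. The extremes are still recorded continuously.
Holding $\theta$ for a period of length $l$ amounts to running $X$ for time
$\theta^2l$. So, whatever the dates, dynamic programming gives the value as $V_N$,
where
\[
 V_0=F,\qquad V_{n+1}(z)=\sup_{t\ge0}\mathbb E_zV_n(X_t).
\]
Equivalently, $V_N(z)=\sup\mathbb E_zF(X_{T_N})$ over all \emph{schedules}
$0=T_0\le T_1\le\dots\le T_N$ in which $T_{k+1}$ is chosen at time $T_k$. We call
the $T_k$ \emph{looks}. Clearly $V_N\le V_{N+1}\le V$.

Let $\sL$ be the class of $1$-Lipschitz functions on $E$. Let $\sM\subset\sL$
consist of those which are non-increasing in $i$ and non-decreasing in $s$.

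\begin{theorem}\label{T1}
For all $N\ge2$,
\begin{align}
 \frac{c}{N^2}&\le\sup_{F\in\sL}\,(V-V_N)(z_0)\le\frac{C}{N^2},\label{main1}\\
 \frac{c}{N^2\log N}&\le\sup_{F\in\sM}\,(V-V_N)(z_0)\le\frac{C}{N^2\log N}.
 \label{main2}
\end{align}
The upper bounds hold from every initial state in $E$. The lower bounds hold
already for payoffs which do not depend on the minimum.
\end{theorem}

The payoffs which give the lower bounds depend on $N$, but the exponent cannot be
improved by fixing the payoff.

\begin{theorem}\label{T2}
There is a single $F\in\sL$ such that $(V-V_N)(z_0)\ge c/(N^2\log^6N)$ for all
$N\ge2$.
\end{theorem}

Theorem \ref{T1} can also be read as a statement about joint laws.

\begin{corollary}\label{C1}
Start from $z_0$. For every stopping time $T$ there is a finite mixture of
schedules with $N$ looks such that the laws of $X_{T_N}$ and $X_T$ are within
$CN^{-2}$ in the Wasserstein distance $W_1$. Hence if $F$ has a concave modulus of
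continuity $\psi$, then $(V-V_N)(z_0)\le\psi(CN^{-2})$.
\end{corollary}

\noindent{\sc Proof.} Let $\mu$ be the law of $X_T$, and let $\nu$ range over the
laws given by finite mixtures of schedules. The functions in $\sL$ which vanish at
$z_0$ form a compact convex set. Kantorovich duality and the minimax theorem give
\[
 \inf_\nu W_1(\mu,\nu)=\max_F\,\inf_\nu\int F\,d(\mu-\nu)
 \le\sup_{F\in\sL}\,(V-V_N)(z_0).
\]
The last assertion follows from Jensen's inequality. \hfill$\square$

\bigskip\noindent{\sc Remarks.} (i) In the notation of \cite{dr14}, the assets
under management increase with $\wh$ and decrease with $\wl$. The performance fee
does not involve $\wh$, and its derivative in $\wl$ is
$\alpha\varphi(\wl)\{(1-p)(w-w_0)^+-(w-\wl)\}\le0$. When $p\Phi(w_0)>0$ the total
fee is bounded away from zero. So for an increasing $C^1$ utility on $(0,\infty)$,
their payoff on a bounded interval is, after scaling, in $\sM$.

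(ii) Here is an informal explanation of the orders. Place a prize of height and
width $\eps$ at a drawdown $r$ from the maximum. The path finds it with
probability about $\eps/r$, and watching for it costs about one look. The manager
can usefully watch for $r/\eps$ such prizes, and there is room for $1/r$ of them.
The worst case is $r=\sqrt\eps$, which needs $\eps^{-1/2}$ looks. In a monotone
payoff, the value at that drawdown has to rise steeply with $s$ in order that a
prize should expire. This forces stopping at every larger scale of drawdown too,
and there are about $\log N$ such scales.

\subsection{The cost of one step.}

Fix $F\in\sL$, and let $\Gamma=\{V=F\}$ be the stopping set. It contains all the
absorbed states.

\begin{lemma}\label{L1}
The function $V$ is $C$-Lipschitz, and is $1$-Lipschitz in $(i,s)$ for fixed $x$.
If $F\in\sM$, then $V$ is non-increasing in $i$ and non-decreasing in $s$. The
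process $V(X)$ is a supermartingale, and is a martingale until $X$ hits $\Gamma$.
In particular, $V(i,\cdot,s)$ is concave, and is affine on any interval which
avoids $\Gamma$.
\end{lemma}

\noindent{\sc Proof.} See Appendix.

\medskip
The manager will aim at a set $K$ slightly larger than $\Gamma$. Let $h=4^{-n}$,
with $n$ sufficiently large, and put $\eps=h^2/L$, where $L$ and $K$ are chosen as
follows. A \emph{cube} means a closed cube of the grid $\eps\mathbb Z^3$,
intersected with $E$.

\medskip\noindent\emph{The general case.} Take $L=1$, and let $K$ be the union of
the cubes which meet $\Gamma$.

\medskip\noindent\emph{The monotone case, $F\in\sM$.} Let $L$ be the largest power
of $2$ not exceeding $\log(1/h)$. If $z=(i,y,s)\in\Gamma$ and $s-y\le y-i$, define
the \emph{tail} of $z$ to be the segment
\[
 \{(i,y,\sigma):\ s\le\sigma\le1\wedge(s+h^2),\ \ V(i,y,\sigma)\le V(z)+3\eps\}.
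\]
If $s-y>y-i$, define it in the same way by lowering $i$ instead of raising $s$.
Let $K$ be the union of the cubes which meet some tail. On the tail of $z$ we have
$F\ge F(z)=V(z)\ge V-3\eps$.

\medskip
In both cases $K\supset\Gamma$, and Lemma \ref{L1} gives
\begin{equation}\label{near}
 (V-F)(z)\le C\eps\quad\text{whenever }\operatorname{dist}(z,K)\le\eps .
\end{equation}
Let $\zeta$ be the time at which $X$ hits $K$, and let $\rho_r$ be the first time
that $|B-B_0|=r$. Define
\[
 p_r(z)=\mathbb P_z(\zeta\le\rho_r),\qquad
 g_r(z)=V(z)-\mathbb E_zV(X_{\rho_r}).
\]
Notice that $g_r(z)=0$ if $p_r(z)=0$. By a \emph{scale} we mean a power of $2$ in
$(\eps,1]$. The next lemma breaks up the risk of a Gaussian step by scales.

\begin{lemma}\label{L2}
If $\operatorname{dist}(z,K)>\eps$, then for every $t>0$,
\[
 \mathbb P_z(\zeta\le t)\le C\sum_r\Bigl(\frac t{r^2}\Bigr)^{16}p_r(z),\qquad
 V(z)-\mathbb E_zV(X_t)\le C\sum_r\Bigl(\frac t{r^2}\Bigr)^{16}g_r(z),
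\]
the sums being over all scales.
\end{lemma}

\noindent{\sc Proof.} See Appendix.

\subsection{Counting the steps.}

We are going to take about $1/h$ steps. In each of them we can afford a
probability of order $h$ of passing through $K$, and a loss of order $\eps h$. We
therefore measure the danger at scale $r$ by
\begin{equation}\label{danger}
 u_r(z)=\max\Bigl\{\frac rh,\ \frac hr,\ \frac{p_r(z)}h,\
 \Bigl(\frac{g_r(z)}{\eps h}\Bigr)^{1/3}\Bigr\}\quad\text{if }p_r(z)>0,
\end{equation}
and by $u_r(z)=0$ if $p_r(z)=0$. We need to know that great danger is rare.

An \emph{$r$-chain} in a Borel set $A\subset E$ is a non-decreasing sequence of
stopping times $\tau_j\in[0,\infty]$ such that, whenever $\tau_j$ is finite,
\[
 \tau_j<\zeta,\qquad X_{\tau_j}\in A,\qquad
 \tau_{j+1}\ge\tau_j':=\inf\{t>\tau_j:|B_t-B_{\tau_j}|=2r\}.
\]
We call $[\tau_j,\tau_j')$ a \emph{trial}; its conditional mean length is $4r^2$.
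Let $n_r(A)$ be the supremum of the expected number of trials, over all initial
states and all $r$-chains in $A$. This is monotone and subadditive in $A$.

\begin{lemma}\label{L3}
In both cases, $n_r(\{u_r\ge u\})\le CL/(hu)$ for every scale $r$ and all $u\ge1$.
\end{lemma}

The factor $L$ can be removed if we give up a little of the decay in $u$. This is
where monotonicity earns its logarithm.

\begin{lemma}\label{L4}
In both cases, $n_r(\{u_r\ge u\})\le C/(h\sqrt u)$ for every scale $r$ and all
$u\ge1$.
\end{lemma}

\noindent{\sc Proof of Lemmas \ref{L3} and \ref{L4}.} See Appendix.

\subsection{The strategy.}

Let $\Lambda\ge1$ be a constant, to be fixed shortly. If a look finds the state
$z$ within distance $\eps$ of $K$, the manager closes his position for good.
Otherwise he takes his next look after time
\begin{equation}\label{step}
 t(z)=\min\Bigl\{\frac{r^2}{\Lambda\,u_r(z)^{1/4}}:\ r\text{ a scale with }
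 p_r(z)>0\Bigr\}.
\end{equation}
The set is not empty, since $p_1=1$.

\bigskip\noindent{\sc Proof of the upper bounds in Theorem \ref{T1}.}
By \eqref{danger} we have $p_r\le hu_r$ and $g_r\le\eps hu_r^3$. The sum of $1/u_r$
over the scales with $p_r>0$ is at most $\sum_r\min(r/h,h/r)\le3$. So Lemma
\ref{L2} gives
\begin{equation}\label{onestep}
 \mathbb P_z(\zeta\le t(z))\le C\Lambda^{-16}h,\qquad
 V(z)-\mathbb E_zV(X_{t(z)})\le C\eps h .
\end{equation}

Run the strategy from any state, for now with no limit on the number of looks. Let
$\nu$ be the index of the closing look, and let
$\nu'=\#\{k<\nu:T_k<\zeta\}$. Sort the looks counted by $\nu'$ according to the
smallest scale $r$ which attains the minimum in \eqref{step}, and the power of two
$u\ge1$ for which $u\le u_r<2u$. For given $u$ only $O(1+\log u)$ scales can occur,
because $h/2u<r<2uh$.

Fix $(r,u)$, and start a trial at each look of this class which does not fall in an
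earlier trial. This produces an $r$-chain in $\{u_r\ge u\}$. Each look of the class
is followed by a wait of at least $r^2/(\Lambda(2u)^{1/4})$, so a trial contains on
average at most $1+4\Lambda(2u)^{1/4}$ of them. By Lemma \ref{L4},
\[
 \mathbb E\nu'\le\frac{C\Lambda}h\sum_{u=1,2,4,\dots}\frac{1+\log u}{u^{1/4}}
 \le\frac{C\Lambda}h .
\]
If $\nu\ne\nu'$, then $T_k<\zeta\le T_{k+1}$ for some $k<\nu$. By \eqref{onestep},
this has probability at most $C\Lambda^{-16}h\,\mathbb E\nu'$. Therefore
\[
 \mathbb P(\nu>M)\le C\Lambda^{-15}+\frac{C\Lambda}{hM}.
\]
Fix $\Lambda$ so that the first term is at most $1/16$. For each large $M$, choose
$h$ with $c/M\le h\le C/M$ so that the second term is also at most $1/16$.

Write $e_M=\sup_E(V-V_M)$. A manager with $2M$ looks can follow the strategy for
$M$ steps and, if he has not closed by then, use the remaining $M$ as well as
possible. By \eqref{near} and \eqref{onestep},
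\[
 e_{2M}\le CM\eps h+C\eps+\tfrac18e_M\le\frac{C}{\phi(M)}+\tfrac18e_M ,
\]
where $\phi(M)=M^2$ in the general case and $\phi(M)=M^2\log M$ in the monotone
case. Since $\phi(2M)\le6\phi(M)$ for $M\ge4$, and $e_M\le1$, it follows that
$\phi(M)e_M\le C$ along the powers of two. As $e_M$ is non-increasing, the bound
holds for all $M\ge2$. \hfill$\square$

\section{The hardest payoffs.}\label{S3}

Take $a\ge w_0$, a large integer $M$, and an integer $J\ge1$ with
$a+(J+1)/M<1$. Put $s_j=a+j/M$ and $\delta=M^{-2}$, and define
\begin{equation}\label{bumps}
 f(x,s)=\max_{1\le j\le J}\bigl(\delta-\max\{|s-s_j|,\,|x-s_{j-1}|\}\bigr)^+ .
\end{equation}
Then $f\in\sL$. It pays a small prize if the maximum is very close to some $s_j$
and the fund has fallen back to about $s_{j-1}$.

To obtain a monotone payoff, we add a term which rises with $s$ wherever $f$ falls.
Let $\kappa=1/\log M$, which we may suppose is at most $1/2$, and let
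$b_j=s_j-\delta$. Define
\begin{align*}
 m_j(x,s)&=\kappa M\int_{b_j}^{b_j+2\delta}(\sigma-x)\,\one\{\sigma\le s\}\,d\sigma,\\
 \Psi(x,s)&=\sum_{j=1}^J\min\{m_j(x,s),\,(s-b_j)^+\}.
\end{align*}
Each $m_j$ gives a martingale of the type introduced by Az\'ema and Yor
\cite{ay79}. It is too steep in $s$ at large drawdowns, which is why we cap it.

\begin{lemma}\label{L5}
There are $\eta>0$ and $M_0$, depending only on $w_0$, such that the following hold
for $M\ge M_0$ and $J\le\eta M$, from any initial state with $x=s\le a$.
\begin{itemize}
\item[(i)] Every schedule with $N$ looks has $\mathbb P(f(X_{T_N})>0)\le CN/M$.
\item[(ii)] The function $(\Psi+\kappa f/2)/4$ is in $\sM$, and $\Psi(X)$ is a
bounded supermartingale started at $0$.
\item[(iii)] There is a stopping time $T^*$ with $\mathbb E\Psi(X_{T^*})=0$ and
$\mathbb P(f(X_{T^*})\ge\delta/2)\ge cJ/M$.
\item[(iv)] The probability that $f(X)$ is ever positive is at most $CJ/M$.
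\end{itemize}
\end{lemma}

\noindent{\sc Proof.} See Appendix.

\bigskip\noindent{\sc Proof of the lower bounds in Theorem \ref{T1}.}
We may suppose that $\eta<(1-w_0)/2$. Take $a=w_0$ and $J=\lfloor\eta M\rfloor$. For
$F=f$, parts (i) and (iii) of Lemma \ref{L5} give
\[
 (V-V_N)(z_0)\ge(cJ-CN)M^{-3}.
\]
For $F=(\Psi+\kappa f/2)/4$, parts (i)--(iii) give the same bound multiplied by
$\kappa/8$. Now let $M$ be a sufficiently large constant multiple of $N$.
\hfill$\square$

\bigskip\noindent{\sc Proof of Theorem \ref{T2}.}
For $k\ge k_0$, let $f_k$ be the function \eqref{bumps} with parameters
\[
 M_k=2^k,\qquad J_k=\lfloor2^k/k^2\rfloor,\qquad
 a_{k_0}=w_0,\qquad a_{k+1}=a_k+(J_k+1)/M_k .
\]
The $f_k$ have disjoint supports, so $F=\sum_kf_k=\sup_kf_k$ is in $\sL$. Choose
$k_0$ so large that $\sup_ka_k<1$, that Lemma \ref{L5} applies to every $f_k$, and
that, by (iv), $F(X)$ is ever positive with probability at most $w_0/2$.

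Let $\gamma$ be the time at which the absorbed process reaches the level $a_k$, so
that $\mathbb P(\gamma<\infty)\ge w_0$. After $\gamma$ only the $f_l$ with $l\ge k$
can pay. By (i) and (iii),
\[
 (V-V_N)(X_\gamma)\ge cJ_kM_k^{-3}-CN\sum_{l\ge k}M_l^{-3}\ge(cJ_k-CN)M_k^{-3}.
\]
Take the least $k\ge k_0$ for which $J_k$ exceeds a suitable constant multiple of
$N$. Then $M_k\le CN\log^2N$, and the right side is at least $c/(N^2\log^6N)$.

Given any schedule, consider the following stopping rule. Stop at $T_N$ if
$T_N<\gamma$ and $F(X_{T_N})>0$; otherwise wait for $\gamma$, and stop optimally from
then on. On $\{T_N\ge\gamma\}$, what remains of the schedule is a schedule from
$X_\gamma$ with at most $N$ looks. So the rule improves on the schedule by at least
$(V-V_N)(X_\gamma)$, in conditional mean, on the event that it reaches $\gamma$. That
event has probability at least $w_0/2$, and elsewhere the rule does no worse than the
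schedule. \hfill$\square$

\section{Conclusions.}\label{S4}

For a fund confined to a bounded interval, with no limit on the position, we have
found the order of the worst-case cost of replacing continuous trading by $N$ dealing
dates. It is $N^{-2}$ for $1$-Lipschitz payoffs of the minimum, final value and
maximum, and $1/(N^2\log N)$ for those which are monotone in the extremes. These are
statements about classes of payoffs. A particular payoff, such as the fees of
\cite{dr14}, may have a much smaller loss, and for it we claim only the upper bound.

The joint law of these three variables has been studied by Cox and Ob\l\'oj
\cite{co15} for continuous martingales, and by D\"umbgen and Rogers \cite{dr14b} for
stopped random walks. That work asks which laws can occur. Corollary \ref{C1} adds
that, on a bounded interval, all of them can be approximated to order $N^{-2}$ by
martingales whose volatility is set only $N$ times, and the lower bound in
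\eqref{main1} shows that this order is best possible.

\section{Appendix}

We use three classical facts about Brownian motion.
\begin{itemize}
\item[(F1)] The excursions of $B$ below its running maximum, indexed by the level
$\sigma$ of the maximum, form a Poisson point process. Those of depth at least $d$
occur at rate $d\sigma/d$. See \cite[Chapter XII]{ry99}.
\item[(F2)] Run $B$ until it hits a level $b>B_0$. Given that its minimum up to then
is $m$, the path after the minimum is $m$ plus a three-dimensional Bessel process,
started at $0$ and run until it hits $b-m$. See Williams \cite{w74}.
\item[(F3)] If $H$ is Lipschitz and $H'$ is a bounded Borel version of its
derivative, then $H(S)-H'(S)(S-B)$ is a local martingale. See \cite{ay79,o06}.
\end{itemize}

\noindent{\sc Proof of Lemma \ref{L1}.}

Drive two copies of $X$ by the same Brownian increments, and stop them at the same
time. If they start with the same $x$, they are absorbed together, and this gives the
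assertions about $(i,s)$.

If the initial states are at distance $\beta$, the copies stay within $\beta$ until
one is absorbed, say at $1$. The other then has $x\ge1-\beta$. Up to any later
stopping time, its maximum changes by at most $\beta$, and its level by at most
$2\beta$ in mean. It reaches a level $y<w_0$ with probability at most
$\beta/(1-w_0)$, so its minimum changes by at most $C\beta$ in mean. Hence $V$ is
$C$-Lipschitz.

Since $V$ and $F$ are continuous and absorption is certain, the martingale assertions
are the standard theory of optimal stopping \cite[Chapter I]{ps06}. The last assertion
follows by stopping at the exit from subintervals of $[i,s]$. \hfill$\square$

\bigskip\noindent{\sc Proof of Lemma \ref{L2}.}

Fix a scale $r$, and condition on the minimum, maximum and final value of $B$ on
$[0,\rho_{r/2}]$. By (F2) and its mirror image, the conditional probability that
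$\rho_{r/2}\le t$ is at most the probability that a three-dimensional Bessel process
from $0$ reaches $r/2$ by time $t$. This is at most $C(t/r^2)^{16}$. If $G\ge0$
vanishes on the absorbed states, then $G(X_{\rho_{r/2}})$ is a function of the
variables on which we conditioned. Therefore
\begin{equation}\label{annulus}
 \mathbb E_z[G(X_{\rho_{r/2}});\,\rho_{r/2}\le t]
 \le C(t/r^2)^{16}\,\mathbb E_zG(X_{\rho_{r/2}}).
\end{equation}
Since $\operatorname{dist}(z,K)>\eps$, we have $\rho_\eps<\zeta\le\rho_1$. Write $\xi$
for the exit time of $B$ from $(x-r,x+r)$, where $z=(i,x,s)$.

First take $G(z')=\one\{z'\notin K\}\,\mathbb P_{z'}(\zeta\le\xi)$. The left side of
\eqref{annulus} is then at least
$\mathbb P_z(\rho_{r/2}<\zeta\le\rho_r\wedge t)$, and
$\mathbb E_zG(X_{\rho_{r/2}})\le p_r(z)$. Summing over $r$ gives the first inequality.

Next take
\begin{equation}\label{G}
 G(z')=V(z')-\mathbb E_{z'}V(X_\xi).
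\end{equation}
By the supermartingale property, the left side of \eqref{annulus} is at least
$\mathbb E_z[V(X_{t\wedge\rho_{r/2}})-V(X_{t\wedge\rho_r})]$, and
$\mathbb E_zG(X_{\rho_{r/2}})\le g_r(z)$. These differences sum to
$V(z)-\mathbb E_zV(X_t)$, because $V(X)$ is a martingale up to $\rho_\eps$ and is
constant after $\rho_1$. \hfill$\square$

\bigskip\noindent{\sc Proof of Lemma \ref{L3}.}

\emph{Step 1: the easy states.} The events $\{\tau_j<\zeta\le\tau_j'\}$ are disjoint,
so for $q>0$,
\begin{equation}\label{hit}
 n_r(\{p_{2r}\ge q\})\le1/q .
\end{equation}
Consider a state with $p_r>0$. Call it \emph{narrow} if $s-i\le8r$, and
\emph{exposed} if $p_{2r}\ge1/2$. All trials from narrow states end before
$\rho_{11r}$, so comparing mean durations shows that their expected number is at most
$121/4$. By \eqref{hit}, the exposed states contribute at most $2$.

If $x$ is within $2r$ of $0$ or $1$, the state is exposed. If both extremes are
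further than $r$ from $x$, then $K$ contains some $(i,y,s)$ with $|y-x|\le r$, and
again the state is exposed. So a state with $p_r>0$ which is neither narrow nor
exposed has $2r<x<1-2r$, and has either $s-x\le r$ or $x-i\le r$. We call it
\emph{upper} or \emph{lower} accordingly. The two kinds are symmetric, and we treat
only the set $U$ of upper states.

A trial from $U$ raises the maximum by at least $r$ with probability at least $1/2$.
Thus $n_r(U)\le2/r$, and so
\begin{equation}\label{room}
 n_r(\{p_r>0\})\le C/r .
\end{equation}

\emph{Step 2: $n_r(U)\le Cr/\eps$.} Let $\gamma_0$ be the time at which $B$ first
hits $r\mathbb Z$, and let $\gamma_{k+1}$ be the first time after $\gamma_k$ at which
it has moved by $r$. Each of the intervals $[0,\gamma_0)$ and
$[\gamma_k,\gamma_{k+1})$ contains at most one time of a given chain in $U$. Call $k$
\emph{active} if $\gamma_k<\zeta$ and the state $z=(i,x,s)$ at $\gamma_k$ satisfies
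\[
 p_{2r}(z)>0,\qquad s-x\le2r,\qquad x-i>6r .
\]
If $[\gamma_k,\gamma_{k+1})$ contains a time of the chain, then $k$ is almost surely
active. The first condition follows from the strong Markov property at that time, and
the other two from the definition of $U$.

We claim that $p_{4r}(z)\ge\eps/(10r)$ when $k$ is active. This is clear if
$x+4r\ge1$. Otherwise, some cube of $K$, with third side $[b,b+\eps]$ say, is hit with
positive probability during $(0,\rho_{2r}]$. As $S_t>x$ for all $t>0$, this cube
contains a point $(i,y,\sigma)$ with
\[
 |y-x|\le2r,\qquad s\vee y\le\sigma\le x+2r,\qquad\sigma>x .
\]
Both $x$ and $b$ are multiples of $\eps$, so $b\ge x$. If $y\ge b$, the cube is hit
provided $B$ reaches $y$ before $x-2r$, which has probability at least $1/2$. If
$y<b$, it is hit provided $B$ reaches $b$ before $x-2r$, and then $y$ before $b+\eps$.
This has probability at least $\frac12\cdot\eps/(5r)$, and the claim follows.

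Now form a $2r$-chain by starting a trial at each active $\gamma_k$ which is not in an
earlier trial. As in \eqref{hit}, it has at most $10r/\eps$ trials on average. Each
trial contains on average $16$ of the times $\gamma_k$. This completes Step 2.

\emph{Step 3: a costly target is easy to hit.} For $z=(i,x,s)\in U$, the process stays
until time $\rho_r$ in
\[
 Q(z)=\{(i,y,\sigma):|y-x|\le r,\ s\vee y\le\sigma\le x+r\}.
\]
Let $G$ be as in \eqref{G}, and let $\omega=\omega_r(z)$ be its maximum over $Q(z)$,
attained at $(i,y_0,\sigma_0)$. Lemma \ref{L1} shows that $\omega\le Cr$, that $G$ is
$2$-Lipschitz in $\sigma$, and that
\begin{equation}\label{Gmart}
 G(z')=\mathbb E_{z'}[G(X_\zeta);\,\zeta\le\xi].
\end{equation}
We claim that
\begin{equation}\label{harnack}
 g_r(z)\le p_r(z)\,\omega_r(z),\qquad p_{2r}(z)\ge c\,\omega_r(z)/r .
\end{equation}
The first inequality is immediate from \eqref{Gmart}. For the second, suppose that
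$\omega>0$, and put $\beta=\min(\omega/4,r)\ge c\omega$. With probability at least
$\frac12\cdot\beta/(3r)$, the motion $B$ reaches $\sigma_0$ before $x-r$, and then
$y_0$ before $\sigma_0+\beta$. At that moment $G(X)\ge\omega/2$. From then until $B$
leaves $(x-r,x+r)$ we have $G(X)\le3\omega/2$. So by \eqref{Gmart}, $K$ is hit during
this last stage with probability at least $1/3$. All this happens before $\rho_{2r}$,
which proves \eqref{harnack}.

\emph{Step 4: conclusion.} From \eqref{danger} we see that $u_r\le CL/h$ always, so we
may suppose that $u\le CL/h$. If $r\ge uh$, then \eqref{room} gives the bound $C/(hu)$.
Suppose then that $r<uh$. Remove from $\{u_r\ge u\}$ the narrow states, the exposed
states, and those with $p_r\ge uh$. Together these contribute at most $C+1/(hu)$. Let
$A\subset U$ be the set of upper states which remain. By \eqref{danger} and
\eqref{harnack}, one of the following holds:
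\begin{equation}\label{cases}
 \text{(a)}\ \ r\le h/u;\qquad\qquad
 \text{(b)}\ \ \omega_r\ge\eps u^2\ \text{ throughout }A .
\end{equation}
In case (a), Step 2 gives $n_r(A)\le Ch/(\eps u)=CL/(hu)$. In case (b),
\eqref{harnack} gives $p_{2r}\ge c\eps u/h$ on $A$, and \eqref{hit} yields the same
bound. \hfill$\square$

\bigskip\noindent{\sc Proof of Lemma \ref{L4}.}

Lemma \ref{L3} suffices if $u\ge L^2$, and in particular in the general case. So
consider the monotone case with $u<L^2$. If $r\notin[h/L^2,hL^2]$, then
$\{u_r\ge u\}=\{u_r\ge L^2\}$, and Lemma \ref{L3} suffices again. We may therefore
suppose that $h/L^2\le r\le hL^2$. By Step 4 above, it remains to bound $n_r(A)$, where
$r<uh$ and $A\subset U$ satisfies \eqref{cases}. Put $R=\sqrt h$. We shall prove that
\begin{equation}\label{goal}
 n_r(A)\le C\Bigl(\frac1R+\frac Rr+\frac1{hu}\Bigr).
\end{equation}
This is enough, since $1/R+R/r\le2L^2h^{-1/2}\le C/(hL)$. As $h$ is small, we have
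$h^2+2\eps\le r\le R/4$, and there are at least $cL$ powers of two in $[4r,R]$.

\emph{Step 1: reduction to a deterministic count.} Take a chain in $A$. Begin an
\emph{epoch} at each time of the chain which is not in an earlier epoch. If the state is
then $(i,x,s)$, the epoch ends when $B=s+R$ or $S-B=2R$. By (F1), it ends in the first
way with probability at least $\frac12e^{-1/2}$. So there are at most $C/R$ epochs on
average. For the same reason there are on average at most $C$ \emph{exceptional} epochs,
meaning those with $s-i\le2R$ or $s+R\ge1$.

During any other epoch the minimum stays at $i$, and there is no absorption. For such an
epoch, define
\[
 d(\sigma)=\min\{\sigma-y:(i,y,\sigma)\in K\},\qquad
 \lambda=\int_s^{s+R}\frac{\one\{d(\sigma)\le R\}}{d(\sigma)}\,d\sigma ,
\]
with $\min\emptyset=\infty$. The set $K$ is hit during the epoch if $B$ returns to $s$,
no excursion from a level in $[s,s+R]$ has depth $2R$ or more, and at least one has depth
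in $[d(\sigma),2R)$. By (F1), this has probability at least
$\frac12e^{-1/2}(1-e^{-\lambda/2})$. Setting $\lambda=1$ for exceptional epochs, we
deduce that
\begin{equation}\label{hazard}
 \mathbb E\sum_{\rm epochs}(\lambda\wedge1)\le C .
\end{equation}

Divide $[s,s+R)$ into $R/r$ half-open \emph{blocks} of length $r$. A trial from $U$ takes
$S$ out of its block with probability at least $1/2$. So, given the start of the epoch,
each block accounts for at most two trials on average. In a non-exceptional epoch, call a
block \emph{bad} if it contains a level $\sigma$ with $(i,y,\sigma)\in A$ for some $y$.
Only bad blocks account for any trials. We shall show that, when $\lambda<1$,
\begin{equation}\label{bad}
 \#\{\text{bad blocks}\}\le C+C\lambda\Bigl(\frac Rr+\frac1{hu}\Bigr).
\end{equation}
When $\lambda\ge1$ we simply count all $R/r$ blocks. Then \eqref{goal} follows from
\eqref{hazard}.

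\emph{Step 2: a quiet depth.} For $\Delta$ a power of two in $[4r,R]$, let
$O_\Delta=\{\sigma\in[s,s+R]:d(\sigma)\le\Delta\}$. This is a finite union of closed
intervals, and $\sum_\Delta|O_\Delta|/\Delta\le2\lambda$. As there are at least $cL$
terms, we can fix $\Delta$ so that $O=O_\Delta$ satisfies
\begin{equation}\label{quiet}
 |O|\le C\lambda\Delta/L .
\end{equation}
Discard the blocks within $5r$ of an end of $[s,s+R]$, or within $5r$ of a component of
$O$ of length at least $r$. There are at most $C+C|O|/r\le C+C\lambda R/r$ of these.

Fix a remaining bad block. Call a level \emph{nearby} if it is within $2r$ of this block.
Let $\ell$ be the greatest length of a component of $O$ which contains a nearby level,
with $\ell=0$ if there is none. For nearby $\sigma$, put
$\sigma^+=\inf\{b>\sigma:b\notin O\}$. Then $\sigma^+-\sigma\le\ell<r$, and
$\sigma^+<s+R$.

\emph{Step 3: the use of monotonicity.} Write $v(y,\sigma)=V(i,y,\sigma)$, and define
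\[
 H(\sigma)=v(\sigma,\sigma),\qquad
 q(y,\sigma)=\frac{H(\sigma)-v(y,\sigma)}{\sigma-y},\qquad
 \bar q(\sigma)=q(\sigma-\Delta,\sigma).
\]
By Lemma \ref{L1}, $q$ is non-increasing in $y$, and $\bar q$ is $(C/\Delta)$-Lipschitz.
Let $i\le y<\sigma<\sigma'$, with $\sigma,\sigma'\in[s,s+R]$. Run $X$ from
$(i,\sigma,\sigma)$ until $B$ leaves $(y,\sigma')$. The supermartingale property and the
monotonicity of $V$ give
\[
 \frac{H(\sigma')-H(\sigma)}{\sigma'-\sigma}\le q(y,\sigma).
\]
If also $y\ge s$, monotonicity gives
\[
 q(y,\sigma)\le\frac{H(\sigma)-H(y)}{\sigma-y}.
\]
So $H$ is concave on $[s,s+R]$, and its right derivative satisfies
$H'(\sigma)\le q(y,\sigma)$. If $b\in(s,s+R)\setminus O$, then $v(\cdot,b)$ is affine on
$[b-\Delta,b]$. Letting $y\uparrow b$ in the last display, we see that $\bar q(b)$ is at
most the left derivative of $H$ at $b$. Now let $b\downarrow\sigma^+$. For nearby
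$\sigma$ and $0<\sigma-y\le\Delta$, we obtain
\begin{equation}\label{sandwich}
 \bar q(\sigma^+)\le H'(\sigma)\le q(y,\sigma)\le\bar q(\sigma)
 \le\bar q(\sigma^+)+C\ell/\Delta .
\end{equation}

\emph{Step 4: every bad block leaves a mark.} We claim that
\begin{equation}\label{mark}
 \text{either}\quad\ell\ge\frac{c\,\Delta hu}L,\quad\text{or}\quad
 \int_{\rm nearby}\frac{\one\{d(\sigma)\le R\}}{d(\sigma)}\,d\sigma\ge\frac{hu}3 .
\end{equation}
Let $z\in A$ be a state which makes the block bad. Every point $(i,y,\sigma)$ of $Q(z)$
has $\sigma$ nearby and $\sigma-y\le2r$.

Suppose first that (b) of \eqref{cases} holds. Put
$m(y,\sigma)=H(\sigma)-H'(\sigma)(\sigma-y)$. By \eqref{sandwich} we have
$0\le m-v\le Cr\ell/\Delta$ on $Q(z)$. By (F3), $m(B,S)$ is a local martingale, and it is
bounded while $X$ is in $Q(z)$. So \eqref{G} gives $\omega_r(z)\le Cr\ell/\Delta$. Since
$\omega_r(z)\ge\eps u^2$ and $r<uh$, the first alternative in \eqref{mark} follows.

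Now suppose that (a) holds, so that $r\le h/u$. As $p_r(z)>0$, some cube contains both a
point of $Q(z)$ and a point $(i_0,y_0,\sigma_0)$ of a tail. Here
$\sigma_0-y_0\le2r+2\eps$, whereas $y_0-i_0>2R-3r>3r$. So this tail was formed by raising
the maximum, and is of the form $\{(i_0,y_0)\}\times[\sigma_1,\sigma_2]$. The numbers $i$
and $i_0$ lie in a common interval of the grid. Hence $(i,y_0,\sigma)\in K$ for all
$\sigma\in[\sigma_1,\sigma_2]$. These levels are nearby and satisfy
$d(\sigma)\le\sigma-y_0\le3r$. In particular they belong to $O$, and
$\sigma_1^+=\sigma_2^+$.

If $\sigma_2-\sigma_1=h^2$, the integral in \eqref{mark} is at least
$h^2/(3r)\ge hu/3$. Otherwise, since $\sigma_2<1$, the function $V$ rises by exactly
$3\eps$ along the tail. Replacing $i_0$ by $i$ changes this rise by at most $2\eps$. Using
\eqref{sandwich} and the concavity of $H$, we find that
\begin{align*}
 \eps&\le v(y_0,\sigma_2)-v(y_0,\sigma_1)\\
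 &=H(\sigma_2)-H(\sigma_1)+(\sigma_1-y_0)\,q(y_0,\sigma_1)
   -(\sigma_2-y_0)\,q(y_0,\sigma_2)\\
 &\le(\sigma_2-y_0)\bigl(\bar q(\sigma_1)-\bar q(\sigma_1^+)\bigr)
 \ \le\ Cr\ell/\Delta ,
\end{align*}
where the term in $\sigma_1-y_0$ is read as zero if $\sigma_1=y_0$. Thus
$\ell\ge c\Delta\eps/r\ge c\Delta hu/L$, and \eqref{mark} is proved.

A level, or a component of $O$ of length less than $r$, is nearby for only boundedly many
blocks. By \eqref{quiet} and the definition of $\lambda$, each alternative in
\eqref{mark} can therefore hold for at most $C\lambda/(hu)$ of the remaining blocks. This
proves \eqref{bad}. \hfill$\square$

\bigskip\noindent{\sc Proof of Lemma \ref{L5}.}

(i) Let $\chi=\sum_j\chi_j$, where
\[
 \chi_j(x,s)=\one\{x>0,\ |s-s_j|\le\delta\}\,\min\{1,\,M(s_j+\delta-x)\}.
\]
Then $\chi\ge0$, $\chi=1$ where $f>0$, and $\chi=0$ at the initial state. So it is enough
to show that $\mathbb E_z\chi(X_t)\le\chi(z)+C/M$ for every $t>0$ and every unabsorbed
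state $z=(i,x,s)$.

If $s>s_j+\delta$, then $\chi_j(X)$ stays at zero. If $|s-s_j|\le\delta$, let $\gamma$ be
the time at which $B$ hits $s_j+\delta$. Then $\chi_j(X_t)$ is almost surely at most
$\min\{1,M(s_j+\delta-B_{t\wedge\gamma})\}$, which is a supermartingale started at
$\chi_j(z)$.

For the remaining $j$, put $\alpha=\max_{[0,t]}B-x$ and $\beta=\max_{[0,t]}B-B_t$. Then
\[
 \chi_j(X_t)\le\one\{|x+\alpha-s_j|\le\delta\}\bigl(\min\{1,M\beta\}+2/M\bigr).
\]
By the reflection principle, $(\alpha,\beta)$ has density
\[
 \frac{2(\alpha+\beta)}{\sqrt{2\pi t^3}}\,e^{-(\alpha+\beta)^2/2t}
 \le\frac Ct\,e^{-\alpha^2/4t}\,e^{-\beta^2/4t}
\]
on $(0,\infty)^2$. The windows have width $2\delta$ and spacing $1/M$. So these terms have
total expectation at most
\[
 \frac2M+C\delta\bigl(M+t^{-1/2}\bigr)\min\{1,M\sqrt t\}\le\frac CM .
\]

(ii) Each term of $\Psi$ is non-decreasing in $s$, and is $(2\kappa/M)$-Lipschitz in $x$.
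Since $m_j\le2\kappa/M\le1/M$, the $j$th term varies with $s$ only when
$s\in[b_j,b_j+1/M]$, and these intervals do not overlap. For $s\in(b_j,b_j+2\delta)$ we
have
\[
 m_j=\kappa M(s-b_j)\bigl(\tfrac12(s+b_j)-x\bigr),\qquad
 \partial_sm_j=\kappa M(s-x).
\]
So $\partial_sm_j\le1+\kappa M\delta\le2$ wherever $m_j$ attains the minimum. Hence $\Psi$
is $3$-Lipschitz. On the support of the $j$th prize, $1/(2M)\le s-x\le2/M$. There $m_j$
attains the minimum, and $\partial_s\Psi\ge\kappa/2$. It follows that
$(\Psi+\kappa f/2)/4\in\sM$.

By (F3), $m_j(X)$ is a bounded martingale. Let $Y^j$ be the function $m_j-(s-b_j)^+$
evaluated along $X$, so that the $j$th term of $\Psi(X)$ is $m_j(X)-(Y^j)^+$. The maximum
increases only when $B=S$, and there $m_j\le0$, so that $Y^j\le0$. Tanaka's formula
therefore shows that $(Y^j)^+$ is a submartingale. Thus $\Psi(X)$ is a supermartingale.

(iii) Let $\xi^*=\inf\{t:Y^j_t>0\text{ for some }j\}$. If $Y^j>0$, then $v=S-b_j$ lies in
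$(0,1/M)$, and
\begin{equation}\label{cone}
 S-B>\frac1{\kappa M\min\{1,2\delta/v\}}\ge\frac2M .
\end{equation}
So by (F1),
\[
 \mathbb P(\xi^*<\infty)\le J\kappa M\int_0^{1/M}\min\{1,2\delta/v\}\,dv
 =\frac{2J\kappa}M\Bigl(1+\log\frac M2\Bigr)\le\frac{CJ}M .
\]
Say that there is a \emph{success at $j$} when $B$, having first reached $s_j$, falls to
$s_{j-1}$ before reaching $s_j+\delta/2$. This has conditional probability $1/(2M+1)$, and
gives $f\ge\delta/2$. Let $T^*$ be the earliest of the first success, $\xi^*$, and
absorption. Up to $T^*$ we have $\Psi(X)=\sum_jm_j(X)$, so $\mathbb E\Psi(X_{T^*})=0$.

The level $s_j$ is reached before $T^*$ with probability at least $w_0-CJ/M$, which is at
least $w_0/2$ if $\eta$ is small. By \eqref{cone}, $\xi^*$ cannot occur during the attempt
at $j$. So $T^*$ is a success with probability at least $Jw_0/(4M+2)$.

(iv) For $f(X)$ to be positive, there must be an excursion of depth at least $1/(2M)$ from
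a level in one of $J$ windows of width $2\delta$. By (F1), this has probability at most
$4J/M$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ay79}
J.~Az\'ema and M.~Yor.
Une solution simple au probl\`eme de Skorokhod.
{\em S\'eminaire de Probabilit\'es}, 13:90--115, 1979.

\bibitem{b06}
J.~Bartroff.
Optimal multistage sampling in a boundary-crossing problem.
{\em Sequential Analysis}, 25:59--84, 2006.

\bibitem{bb12}
I.~Binder and M.~Braverman.
The rate of convergence of the Walk on Spheres algorithm.
{\em Geometric and Functional Analysis}, 22:558--587, 2012.

\bibitem{co15}
A.~M.~G. Cox and J.~Ob\l\'oj.
On joint distributions of the maximum, minimum and terminal value of a continuous
uniformly integrable martingale.
arXiv:1406.0885, 2014.

\bibitem{dr14}
M.~D\"umbgen and L.~C.~G. Rogers.
Investing and stopping.
{\em Journal of Applied Probability}, 51:898--909, 2014.

\bibitem{dr14b}
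M.~D\"umbgen and L.~C.~G. Rogers.
The joint law of the extrema, final value and signature of a stopped random walk.
arXiv:1403.0220, 2014.

\bibitem{dw05}
P.~Dupuis and H.~Wang.
On the convergence from discrete to continuous time in an optimal stopping problem.
{\em Annals of Applied Probability}, 15:1339--1366, 2005.

\bibitem{jpr19}
E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger.
Improved order 1/4 convergence for piecewise constant policy approximation of stochastic
control problems.
{\em Electronic Communications in Probability}, 24, 2019.

\bibitem{k99}
N.~V. Krylov.
Approximating value functions for controlled degenerate diffusion processes by using
piece-wise constant policies.
{\em Electronic Journal of Probability}, 4, 1999.

\bibitem{m56}
M.~E. Muller.
Some continuous Monte Carlo methods for the Dirichlet problem.
{\em Annals of Mathematical Statistics}, 27:569--589, 1956.

\bibitem{o06}
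J.~Ob\l\'oj.
A complete characterization of local martingales which are functions of Brownian motion
and its maximum.
{\em Bernoulli}, 12:955--969, 2006.

\bibitem{ps06}
G.~Peskir and A.~N. Shiryaev.
{\em Optimal Stopping and Free-Boundary Problems}.
Birkh\"auser, 2006.

\bibitem{ry99}
D.~Revuz and M.~Yor.
{\em Continuous Martingales and Brownian Motion}.
Third edition, Springer, 1999.

\bibitem{w74}
D.~Williams.
Path decomposition and continuity of local time for one-dimensional diffusions, I.
{\em Proceedings of the London Mathematical Society}, 28:738--768, 1974.

\end{thebibliography}

\end{document}
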